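# On the intrinsic complexity of learning approximations of recursive functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Kinber, Papazian, Smith and Wiehagen showed that learning in the limit with finitely many anomalies has complete classes that are recursively enumerable, and hence learnable without any error. We study how far this extends when the final program need only be correct on a set of lower density at least $a$. All such accuracies are taken to be rationals in $(0,1]$. A recursively enumerable complete class exists iff $a>1/2$, and in this range we characterize completeness. For $a>1/3$, some complete class can be learned with accuracy $b$ iff $(1-a)b<a$. For $a\le 1/3$ this condition is no longer sufficient, since $b<1-\sqrt{1-2a}$ is necessary. Thus the best accuracy with which a complete class can be learned jumps at $a=1/3$. Its exact value for $a\le 1/3$ remains open.

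## 1. Introduction

A machine learns a recursive function in the limit if, reading the values of the function one by one, it settles on a program for it [7]. Freivalds, Kinber and Smith [5] proposed to compare such learning problems by reductions. A reduction translates the functions of one class into functions of another, and translates successful hypotheses back. The hardest classes of a learning type are the complete ones.

Jain, Kinber, Papazian, Smith and Wiehagen [10] characterized the complete classes for several types, including learning with a bounded or finite number of anomalies. In each case a class is complete iff it contains a suitable recursively enumerable (r.e.) subclass. In particular, although anomalies make more classes learnable, some hardest class can always be learned exactly. Their reductions achieve this by protecting hypotheses with a repetition code.

We ask how much error this phenomenon survives, and what is left of it afterwards. We keep the reducibility and use approximate identification, introduced by Royer [14] and studied further in [6,15]. In the type $AP^a$ the final program must be correct on a set of lower density at least $a$. We call $a$ the *accuracy* and consider rational accuracies only. Let $\beta(a)$ be the supremum of all $b$ such that some $AP^a$-complete class belongs to $AP^b$. We prove the following.

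| Range of $a$ | Best accuracy of a complete class |
|---|---|
| $1/2<a\le 1$ | $\beta(a)=1$, attained by an r.e. class |
| $1/3<a\le 1/2$ | $\beta(a)=a/(1-a)$, not attained |
| $0<a\le 1/3$ | $a\le\beta(a)\le 1-\sqrt{1-2a}<a/(1-a)$ |

For $a>1/2$ we also characterize completeness in the style of [10]. The obvious distance condition turns out to be insufficient, and a limit-recursive margin has to be added. For $a\le 1/2$ no characterization by r.e. subclasses is possible. The change at $1/3$ is a jump: $\beta(a)$ tends to $1/2$ as $a$ decreases to $1/3$, whereas $\beta(1/3)<0.423$.

The closest earlier work is [10]; see [9] for a survey. Completeness was characterized for language learning in [11] and for uniform learning in [16]. Case and Kötzing [2] obtained classes that witness the full power of a learning type by changing the reducibility. General notions of tolerated error for languages are compared by their learning power in [3]. We know of no earlier study of completeness for approximate identification. Majority decoding above density $1/2$ is familiar from coarse computability [8], and Monin [13] applied list decoding [4] in that area. We use both ideas. An additional difficulty here is that a decoder must converge to one program that serves every function compatible with its input.

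Section 2 contains the definitions and two lemmas. Section 3 constructs complete classes, and Section 4 gives the characterization for $a>1/2$. Section 5 proves the two impossibility results. Section 6 lists what remains open.

## 2. Preliminary definitions and notation

Let $R$ be the set of total recursive functions and $\varphi$ an acceptable numbering of the partial recursive functions. We identify functions with their sequences of values and put $f^n=(f(0),\dots,f(n))$. Angle brackets denote recursive bijective codings of tuples. "Almost all" means all but finitely many.

A class is *r.e.* if it equals $\{v_i\mid i\in\mathbb N\}$ for a uniformly recursive numbering $v$. A non-empty class is *dense* if each initial segment of each member is shared by another member.

Throughout, $a$ and $b$ are rationals in $(0,1]$. For a partial function $\psi$, a total function $f$ and a finite set $I$, let
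$$\mathrm{agr}(\psi,f,I)=\mathrm{card}\{x\in I\mid \psi(x)\downarrow=f(x)\},\qquad 
\rho(\psi,f)=\liminf_n \frac{\mathrm{agr}(\psi,f,[0,n))}{n}.$$
We say that $\psi$ *$a$-approximates* $f$ if $\rho(\psi,f)\ge a$. Undefined values thus count as errors.

A sequence is *$AP^a$-admissible* for $f$ if it converges to some $p$ such that $\varphi_p$ $a$-approximates $f$. An inductive inference machine (IIM) is a total recursive map $\mathtt M$ from finite sequences to programs. A class $U\subseteq R$ belongs to $AP^a$ if there is an IIM $\mathtt M$ such that $(\mathtt M(f^n))_n$ is $AP^a$-admissible for every $f\in U$.

The types $EX$, $EX^k$ and $EX^*$ are defined likewise, with no errors, at most $k$ errors, and finitely many errors, respectively. Every r.e. class is in $EX$ [7], and $EX\subseteq EX^*\subseteq AP^1\subseteq AP^a$.

**Definition 2.1** [5,10]. Let $\mathcal I$ be one of these types and $U,V\in\mathcal I$. Then $U$ is *$\mathcal I$-reducible* to $V$ if there are recursive operators $\Theta,\Xi$ such that, for every $f\in U$,

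1. $\Theta(f)\in V$, and
2. $\Xi$ maps every $\mathcal I$-admissible sequence for $\Theta(f)$ to an $\mathcal I$-admissible sequence for $f$.

A class $V\in\mathcal I$ is *$\mathcal I$-complete* if every class in $\mathcal I$ is $\mathcal I$-reducible to it.

We write $U\le_a V$ for $AP^a$-reducibility. This relation is transitive. We use the following known results.

**Theorem 2.1** [10, Lemma 2.1 and Theorems 4.1–4.3].

1. *If a recursive operator maps an r.e. dense class injectively into $R$, the image is r.e. and dense.*
2. *A class in $EX^k$, $k\ge 0$, is $EX^k$-complete iff it has an r.e. dense subclass.*
3. *A class in $EX^*$ is $EX^*$-complete iff it has an r.e. dense subclass whose distinct members differ infinitely often.*

It is convenient to replace $\Xi$ by a function on programs.

**Lemma 2.1.** *For $U,V\in AP^a$, we have $U\le_a V$ iff there are a recursive operator $\Theta$ with $\Theta(U)\subseteq V$ and a total recursive function $D$ with the following property. Whenever $f\in U$ and $\varphi_e$ $a$-approximates $\Theta(f)$, the limit $D(e)=\lim_s D(e,s)$ exists and $\varphi_{D(e)}$ $a$-approximates $f$.*

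**Proof.** Given $\Xi$, let $D(e,s)$ be the last entry of the longest initial segment of $\Xi(e^\infty)$ produced in $s$ steps, or $0$ if there is none. Given $D$, put $\Xi(\sigma)(s)=D(\sigma(s),s)$. □

We call $D$ a *decoder*.

Two of our constructions switch infinitely often between different approximations of a function. This needs care, because an approximation may be wrong on a long interval and rely on its earlier correct values. The next lemma gives a safe way to switch.

For a fixed integer $d\ge1$, the *blocks* are the intervals $B_j=[dj^2,d(j+1)^2)$. An *$a$-reference* is a sequence of reals $r_j\le |B_j|$ with
$$\liminf_J \frac1{dJ^2}\sum_{j<J}r_j\ge a.$$

**Lemma 2.2.** *Let $\chi$ be partial and $f$ total, and fix finitely many $a$-references. Suppose that almost every $j$ satisfies one of the following:*

(I) $\mathrm{agr}(\chi,f,B_j)\ge a|B_j|$;

(II) *for one of the references $r$, we have $\mathrm{agr}(\chi,f,B_k)\ge r_k$ whenever $\sqrt j\le k\le j$.*

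*Then $\chi$ $a$-approximates $f$.*

**Proof.** Put $\Delta(j)=adj^2-\mathrm{agr}(\chi,f,[0,dj^2))$. Under (I), $\Delta(j+1)\le\Delta(j)$. Under (II), the agreement on $B_0\cup\dots\cup B_j$ is at least $\sum_{k\le j}r_k-d(\sqrt j+1)^2$. Hence, for each $\varepsilon>0$ and almost all $j$,
$$\Delta(j+1)\le\max\{\Delta(j),\varepsilon j^2\}.$$
So $\limsup\Delta(j)/j^2\le0$. Since $|B_j|=o(j^2)$, the lemma follows. □

## 3. Natural examples of complete classes

Complete classes exist for every $a$, by the cylinder construction of [5]. Take all functions $x\mapsto\langle i,f(x)\rangle$ such that $i$ is a program for an IIM that learns $f$ with accuracy $a$. This class is learned by simulating program $i$. A reduction to it attaches $i$ to the values, and its decoder removes $i$ again. Hence $\beta(a)\ge a$.

For $a>1/2$, the repetition idea of [10] gives much more. Let $ECONST$ be the r.e. class of all eventually constant functions.

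**Theorem 3.1.** *For $a>1/2$, $ECONST$ is $AP^a$-complete.*

**Proof.** Let $\mathtt M$ witness $U\in AP^a$, and put $\Theta(f)(x)=\mathtt M(f^x)$. To compute $\mathrm{Maj}(e,s)$, find the largest $n\le s$ such that, within $s$ steps, $\varphi_e$ returns one and the same value on more than $n/2$ arguments below $n$. Output this value, or $0$ if there is no such $n$.

If $\varphi_e$ $a$-approximates a function with eventual value $p$, then $p$ has a strict majority below almost every $n$. So $\mathrm{Maj}(e,s)$ converges to $p$, and $\mathrm{Maj}$ is a decoder. □

For $b>1/2$, let
$$MAJ_b=\{g\in R\mid \text{some constant function $b$-approximates } g\}.$$
Conjecturing the most frequent value seen so far shows that $MAJ_b\in AP^b$.

**Theorem 3.2.** *Let $a>1/3$, $b>1/2$, $b\ge a$ and $(1-a)b<a$. Then $MAJ_b$ is $AP^a$-complete.*

**Proof.** Since $ECONST\subseteq MAJ_b$, we may assume $a\le1/2$. Then $b<1$. Choose a rational $c$ with $1/3<c<a$ and $(1-c)b<c$.

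*The code.* Choose a recursive sequence of integers
$$0=N_{-1}<n_0<N_0<n_1<N_1<\cdots$$
with $n_t=(2b-1)N_t$ and $N_{t-1}/n_t\to0$. *Segment $t$* consists of the *head* $[N_{t-1},n_t)$ and the *tail* $[n_t,N_t)$. For a *tag* $p\in\mathbb N$ and a bit $i$, define a word on segment $t$ by
$$W_t(p,i)(x)=\begin{cases}2p&\text{if $x$ is in the head},\\ 2p+((x+i)\bmod 2)&\text{if $x$ is in the tail}.\end{cases}$$

Given a program $e$, let $L_t$ be the set of all $(p,i)$ such that $\varphi_e$ agrees with $W_t(p,i)$ on at least $cn_t$ points of the head and on at least $cN_t$ points of the segment. These sets are r.e. uniformly in $e$ and $t$.

**Claim A.** $\mathrm{card}\,L_t\le2$.

*Proof of Claim A.* Words with different tags differ everywhere. Since $3c>1$, three different tags cannot occur in $L_t$.

The only other way to have three elements is to have $(p,0)$, $(p,1)$ and $(q,i)$ with $q\ne p$. Let $u$ be the number of head points at which $\varphi_e$ equals $2p$. The presence of $(q,i)$ gives $u\le(1-c)n_t$. The three agreement sets are disjoint, except that the first two share these $u$ points. Therefore
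$$N_t\ge 3cN_t-(1-c)(2b-1)N_t=\bigl(1+2(c-(1-c)b)\bigr)N_t>N_t,$$
a contradiction. □

*The operator.* Let $\mathtt M$ witness $U\in AP^a$. For $f\in U$ write $F(x)=\langle f(2x),f(2x+1)\rangle$. For $t=\langle x,y,r\rangle$, let $i_t(f)=1$ if $F(x)=y$, and $i_t(f)=0$ otherwise. On segment $t$, let $\Theta(f)$ be $W_t(\mathtt M(f^t),i_t(f))$.

Call the final hypothesis $p$ of $\mathtt M$ on $f$ the *tag of $f$*. For large $t$ and $n_t\le n\le N_t$, the value $2p$ occurs in $\Theta(f)$ below $n$ at least
$$\frac{n_t+n}2-N_{t-1}-1\ \ge\ bn-N_{t-1}-1$$
times. Its frequency does not decrease during the next head. Thus $\Theta(f)\in MAJ_b$.

*The decoder.* Fix $e$, and call $f\in U$ *relevant* if $\varphi_e$ $a$-approximates $\Theta(f)$. We may assume that a relevant function exists. Since $c<a$ and $N_{t-1}=o(n_t)$, every relevant $f$ with tag $p$ satisfies
$$(p,i_t(f))\in L_t\quad\text{for almost all }t.\tag{1}$$
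In particular, for almost all $x$ this holds for every $t$ of the form $\langle x,y,r\rangle$.

Call segment $t$ *double* if $L_t=\{(q,0),(q,1)\}$ for some $q$. Enumerate the double segments without repetition. Let $p_s$ be the tag of the latest one found by step $s$, or $0$ if none has been found.

If there are infinitely many double segments, then by (1) almost all of them carry the tag of any given relevant function. So $p^*=\lim_s p_s$ exists in all cases. It now suffices to construct, effectively from $e$ and $p^*$, a partial recursive $\chi$ that $a$-approximates every relevant function. At step $s$ the decoder outputs the program constructed from $e$ and $p_s$.

Let $S(n)$ be the following r.e. statement: for all $x,y\le n$ there is an $r$ such that $L_{\langle x,y,r\rangle}$ has an element whose tag is not $p^*$. Note that $S(n+1)$ implies $S(n)$. Consider two conditions.

(H) There are infinitely many double segments.

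(S) $S(n)$ holds for all $n$.

By (1),
$$\text{if (H) holds or (S) fails, then every relevant function has tag }p^*.\tag{2}$$

Define a partial recursive $h$ as follows. On input $x$, search for $y,r$ such that $L_{\langle x,y,r\rangle}$ contains both $(p^*,1)$ and an element with another tag. Output $y$.

**Claim B.** *If (S) holds and $f$ is relevant with tag $p^*$, then $h(x)=F(x)$ for almost all $x$.*

*Proof of Claim B.* Let $x$ be large. By (S) and (1), the search has a solution with $y=F(x)$. For a solution with $y\ne F(x)$, the list would also contain $(p^*,0)$, contrary to Claim A. □

Call $(q,y)$ a *candidate at $x$* if $(q,1)\in L_{\langle x,y,0\rangle}$ and $(q,0)\in L_{\langle x,z,0\rangle}$ for all $z<y$. If $f$ is relevant with tag $p$, then $(p,F(x))$ is a candidate at almost every $x$. Two candidates $(q,y),(q,y')$ with $y<y'$ make segment $\langle x,y,0\rangle$ double. So if (H) fails, then at almost every $x$ each tag has at most one candidate.

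Define a partial recursive $\eta$ on $\{2x,2x+1\}$ in two steps.

1. Search for a candidate $(q,y)$ at $x$ such that $q=p^*$ or $S(x)$ holds. For the first one found, let $\eta(2x)$ be the first component of $y$.
2. Wait for an element $(q',i)\ne(q,1)$ of $L_{\langle x,y,0\rangle}$. If $q'=p^*$, compute $y'=h(x)$. Otherwise search for a candidate $(q',y')$ at $x$. Let $\eta(2x+1)$ be the second component of $y'$.

**Claim C.** *Suppose that (H) fails or (S) holds. If $f$ is relevant, then for almost all $x$, $\eta$ agrees with $f$ at $2x$ or at $2x+1$.*

*Proof of Claim C.* Let $p$ be the tag of $f$ and let $x$ be large.

If (S) fails, then (H) fails, $p=p^*$, and $S(x)$ is false. Step 1 therefore finds $(p^*,F(x))$.

If (S) holds, Step 1 terminates, and we are done if $y=F(x)$. Otherwise $(p,0)\in L_{\langle x,y,0\rangle}$, so Step 2 finds $q'=p$ by Claim A. If $p=p^*$, then $y'=F(x)$ by Claim B. If $p\ne p^*$, then (H) fails by (2). In that case $(p,F(x))$ is the only candidate with tag $p$, and again $y'=F(x)$. □

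It remains to combine $\eta$, $h$ and $\varphi_{p^*}$. Use blocks with $d=2$. They are assigned, in order, to cycles $n=0,1,\dots$, each with three phases.

- *Phase 1.* Put $\chi=\eta$. End with the first block $B_j$ of the phase such that $n$ double segments have been found within $j$ steps.
- *Phase 2.* Let $\chi(2x),\chi(2x+1)$ be the components of $h(x)$. If the phase starts with $B_m$, end with $B_{m^2}$.
- *Phase 3.* Put $\chi=\varphi_{p^*}$. End with the first block $B_j$ of the phase such that $S(n)$ is verified within $j$ steps.

The phase of each block is computable, so $\chi$ is partial recursive. Let $f$ be relevant.

If some Phase 1 lasts forever, then (H) fails, and Claim C gives $\rho(\chi,f)\ge1/2\ge a$. If some Phase 3 lasts forever, then (S) fails, $f$ has tag $p^*$, and $\rho(\chi,f)=\rho(\varphi_{p^*},f)\ge a$.

Otherwise both (H) and (S) hold, and $f$ has tag $p^*$. Apply Lemma 2.2 with the reference $r_k=\mathrm{agr}(\varphi_{p^*},f,B_k)$. Almost all blocks of Phase 1 satisfy (I), by Claim C. On almost all blocks of Phase 2, $\chi$ equals $f$, by Claim B. If $B_j$ is in Phase 3, all $B_k$ with $\sqrt j\le k\le j$ are in Phases 2 and 3 of the same cycle. So almost all such $j$ satisfy (II). Hence $\chi$ $a$-approximates $f$. □

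## 4. Characterization of complete classes for accuracy above one half

In this section $a>1/2$, and $\alpha=1-a$ is the permitted error density. For total functions put $\delta(f,g)=1-\rho(f,g)$. Theorem 2.1 suggests asking for an r.e. dense subclass in which all distances exceed $2\alpha$. The correct condition is stronger.

**Definition 4.1.** An r.e. class is *$a$-separated* if it has a one-one recursive numbering $v$ and there is a total limit-recursive function $m$ such that
$$\delta(v_i,v_j)\ge2\alpha+2^{-m(i)}\quad\text{for all }i\ne j.$$

**Theorem 4.1.** *Let $a>1/2$ and $U\in AP^a$. Then $U$ is $AP^a$-complete iff it contains an r.e. dense $a$-separated subclass.*

**Proof.** Necessity: Let $\sigma_0,\sigma_1,\dots$ effectively list all finite sequences, and put $w_i=\sigma_i i^\infty$. The class of all $w_i$ is r.e. and dense. Reduce it to $U$ by $\Theta$ and $D$, and put $v_i=\Theta(w_i)$ and $D'(e,s)=\mathrm{Maj}(D(e,s),s)$. Then
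$$\lim_s D'(e,s)=i\quad\text{whenever $\varphi_e$ $a$-approximates }v_i.\tag{3}$$
So $v$ is one-one, and its range is an r.e. dense subclass of $U$ by Theorem 2.1.

To obtain $m(i)$, use the Recursion Theorem, uniformly in $i$, to define a total $\varphi_e$ one argument at a time. The construction has rounds $k=1,2,\dots$. In round $k$ put $\varepsilon=2^{-k}$ and $\theta=\alpha/(2\alpha+\varepsilon)$.

*Step 1.* Copy $v_i$ on at least one argument, and continue until the current argument $n$ satisfies $D'(e,n)=i$.

*Step 2.* Make successive *attempts*, following a recursive list in which every $j\ne i$ occurs infinitely often. An attempt on $j$ first copies $v_i$ on at least one argument. It continues copying until it reaches an $n_0$ such that $\varphi_e$ differs from $v_i$ at no more than $\varepsilon n_0$ points below $n_0$. Then it treats $x=n_0,n_0+1,\dots$ as follows.

- If $v_i$ and $v_j$ differ at more than $(2\alpha+\varepsilon)(x+1)$ points of $[0,x]$, abandon the attempt and start the next one at $x$.
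- Otherwise choose $\varphi_e(x)\in\{v_i(x),v_j(x)\}$. Do this so that, for each $l$, exactly $\lfloor\theta l\rfloor$ of the first $l$ points of disagreement from $n_0$ on receive the value of $v_i$.

Step 2, and with it the round, ends as soon as the current argument $n$ satisfies $D'(e,n)\ne i$.

When a difference from $v_i$ is created at argument $n-1$ in round $k$, the number of differences so far is at most
$$\varepsilon n+(1-\theta)(2\alpha+\varepsilon)n+1=(\alpha+2\varepsilon)n+1.$$
If there were infinitely many rounds, $\varphi_e$ would therefore $a$-approximate $v_i$, while $D'(e,n)\ne i$ infinitely often. This contradicts (3). Let $m(i)$ be the number of the last round. The function $m$ is total and limit-recursive.

By (3), Step 1 of the last round ends. So Step 2 lasts forever, and $D'(e,n)$ converges to $i$. If an attempt on $j$ were never abandoned, $\varphi_e$ would differ from $v_j$ at no more than $n_0+\alpha n$ points below $n$. By (3), $D'(e,n)$ would then converge to $j$. Hence attempts on each $j\ne i$ are abandoned at arbitrarily large arguments, which gives $\delta(v_i,v_j)\ge2\alpha+2^{-m(i)}$.

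Sufficiency: Let $V\subseteq U$ be r.e., dense and $a$-separated, as witnessed by $v$ and $m$. Suppose that $\varphi_e$ $a$-approximates $v_j$. Say that $(i,N)$ *passes* if, for all $n\ge N$,
$$\mathrm{card}\{x<n\mid\varphi_e(x)\downarrow\ne v_i(x)\}\le(\alpha+2^{-m(i)-1})n.$$
This is decidable with the halting problem as oracle. Some pair $(j,N)$ passes. For $i\ne j$, the points where $\varphi_e(x)=v_j(x)\ne v_i(x)$ have upper density at least $\delta(v_i,v_j)-\alpha\ge\alpha+2^{-m(i)}$. So no pair $(i,N)$ passes.

Thus a terminating oracle search finds $j$ from $e$, and $j$ can be computed from $e$ in the limit. Consequently, $AP^a$-admissible sequences for members of $V$ can be effectively converted into $EX$-admissible ones. By Theorem 2.1, $ECONST$ is $EX$-reducible to $V$. It follows that $ECONST\le_a V$, and $U$ is complete by Theorem 3.1. □

The margin cannot be omitted. The following example uses a coding from [12].

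**Theorem 4.2.** *For each $a>1/2$ there is an r.e. dense class that is not $AP^a$-complete, although $\delta(f,g)>2\alpha$ for all its distinct members $f,g$.*

**Proof.** Let $P=\{x_1<x_2<\cdots\}$ be a periodic set of density $2a-1$. Let $\nu(n)$ be the exponent of $2$ in $n$. For $u\in ECONST$, put $g_u(x_n)=u(\nu(n))$, and for $x\notin P$ let $g_u(x)$ be a code of $u^x$. The functions $g_u$ form an r.e. dense class. For $u\ne u'$,
$$\delta(g_u,g_{u'})=2\alpha+(2a-1)\sum_{k:\,u(k)\ne u'(k)}2^{-k-1}>2\alpha.$$
The sum tends to $0$ as the common initial segment of $g_u$ and $g_{u'}$ grows. Hence no dense subclass is $a$-separated, and Theorem 4.1 applies. □

By Theorem 2.1, this class is nevertheless complete for $EX^*$ and for every $EX^k$.

## 5. Intrinsic complexity versus accuracy

Both impossibility results use the same class. Let $T$ be the decidable tree of finite sequences $\sigma$ such that, for every $n\le|\sigma|$, at least $an$ of the first $n$ entries are $0$. Put
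$$ZERO_a=\{f\in R\mid f\text{ is a branch of }T\}\cup\{1^\infty\}.$$
This class is in $AP^a$, since the constant function with value $f(0)$ $a$-approximates each member $f$.

The first lemma is a locking argument in the manner of [1].

**Lemma 5.1.** *Let a recursive operator $\Theta$ map $ZERO_a$ into $V\in AP^b$. There are a non-empty $\sigma_0\in T$ and a partial recursive $\psi$ that $b$-approximates $\Theta(f)$ for every $f\in ZERO_a$ extending $\sigma_0$.*

**Proof.** Let $\mathtt M$ witness $V\in AP^b$. Let $P(\sigma)$ be the output of $\mathtt M$ on the longest initial segment of $\Theta(\sigma)$ produced in $|\sigma|$ steps. Along each $f\in ZERO_a$, $P$ converges to the final hypothesis of $\mathtt M$ on $\Theta(f)$.

If every non-empty $\sigma\in T$ had an extension in $T$ with another value of $P$, repeated search would yield a recursive branch along which $P$ diverges. So $P$ is constant on the extensions in $T$ of some non-empty $\sigma_0\in T$. Take $\psi=\varphi_{P(\sigma_0)}$. □

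**Lemma 5.2.** *Every $\sigma\in T$ has finitely many extensions in $ZERO_a$ such that each common $a$-approximation $\chi$ of these extensions satisfies $\rho(\chi,0^\infty)\ge1-a/2$.*

**Proof.** Choose $d$ with $ad\in\mathbb N$ and $d\ge2/a^2$. For $i<d$, let $f_i$ begin with $\sigma0^d$. At each later $x$, let $f_i(x)=0$ if $(x+i)\bmod d<ad$, and $f_i(x)=i+1$ otherwise. The string $0^d$ creates a surplus of $(1-a)d$ zeros, which covers the deficit of any incomplete period. So $f_i\in ZERO_a$.

At each large $x$, exactly $ad$ of the $f_i$ are zero, and the others have distinct values. Hence
$$\sum_{i<d}\mathrm{agr}(\chi,f_i,[0,n))\le ad\cdot\mathrm{agr}(\chi,0^\infty,[0,n))+n+O(1).$$
The left side is at least $adn-o(n)$. Therefore $\rho(\chi,0^\infty)\ge1-1/(ad)\ge1-a/2$. □

**Theorem 5.1.** *If $(1-a)b\ge a$, then $ZERO_a$ is not $AP^a$-reducible to any class in $AP^b$.*

**Proof.** Suppose that $\Theta$ and $D$ give such a reduction. Take $\sigma_0$ and $\psi$ from Lemma 5.1, and the extensions $f_i$ of $\sigma_0$ from Lemma 5.2. Put $g_i=\Theta(f_i)$ and $g_*=\Theta(1^\infty)$. We construct a partial recursive $\xi$ that $a$-approximates all the $g_i$ as well as $g_*$.

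The *pattern* of $x$ is the equivalence relation on indices given by $g_i(x)=g_{i'}(x)$. Use blocks with $d=1$. For each block and each pattern, let $P$ be the set of points of the block with that pattern. Reserve $\lceil(1-a)|P|\rceil$ points of $P$, and put $\xi=g_*$ on the others.

For each equivalence class $C$ of the pattern, count the points $x\in P$ at which $\psi$ has so far converged to the common value $g_i(x)$, $i\in C$. Call this count $r_C$. Whenever $\lfloor(1-a)r_C\rfloor$ grows by one, take an unused reserved point $x$ and put $\xi(x)=g_i(x)$ for $i\in C$. The reserved points suffice because $\sum_Cr_C\le|P|$.

If $c$ is the number of possible patterns, every block $B$ satisfies
$$\mathrm{agr}(\xi,g_*,B)\ge a|B|-c,\qquad \mathrm{agr}(\xi,g_i,B)\ge(1-a)\,\mathrm{agr}(\psi,g_i,B)-c.$$
Only $O(\sqrt n)$ blocks meet $[0,n)$, each of length $O(\sqrt n)$. So $\rho(\xi,g_*)\ge a$ and $\rho(\xi,g_i)\ge(1-a)b\ge a$.

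On a program for $\xi$, the decoder therefore yields a $\chi$ that $a$-approximates all the $f_i$ and $1^\infty$. Then $\chi$ is $0$ with lower density at least $1-a/2$ and is $1$ with lower density at least $a$. This is impossible. □

**Corollary 5.1.**

1. *For $a>1/3$, some $AP^a$-complete class belongs to $AP^b$ iff $(1-a)b<a$.*
2. *An r.e. $AP^a$-complete class exists iff $a>1/2$. For $a\le1/2$, no complete class belongs even to $AP^1$.*
3. *For $a\le1/2$, there is no property $\mathcal P$ of classes such that a class in $AP^a$ is complete iff it has an r.e. subclass with $\mathcal P$.*

**Proof.** In part 1, necessity is Theorem 5.1. For sufficiency, choose a rational $b'\in(1/2,1]$ with $b'\ge\max\{a,b\}$ and $(1-a)b'<a$, and apply Theorem 3.2. Part 2 follows from Theorems 3.1 and 5.1. For part 3, complete classes exist, so some r.e. class would have $\mathcal P$. That class would itself be complete, contrary to part 2. □

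The restriction $a>1/3$ in part 1 is necessary. When $a\le1/3$, a partial hypothesis can serve two functions and still leave room for a third. The third can be chosen after the decoder has committed itself.

**Theorem 5.2.** *Let $a\le1/3$ and $b\ge1-\sqrt{1-2a}$. Then $ZERO_a$ is not $AP^a$-reducible to any class in $AP^b$.*

**Proof.** Put $w=b-a$. The assumption on $b$ gives $w>0$ and
$$w+(1-b)b\ge a.\tag{4}$$
Let $\lambda=(1-a/2)/a$. Choose an integer $K\ge2\lambda/a$ such that $\lambda K$ is an integer, and put $\varepsilon=a/(16\lambda K)$.

For non-empty $\sigma\in T$, let $f_\sigma$ extend $\sigma$ as follows. It is $1$ on each interval $[n,\lambda n)$, where $n\ge K|\sigma|$ is a power of $K$, and it is $0$ at all other new arguments. Each such interval is preceded by at least $n-\lambda n/K\ge a\lambda n$ zeros. Hence $f_\sigma\in ZERO_a$.

A finite sequence $\tau$ *refutes* a partial function $\chi$ if $\chi(x)\downarrow\ne\tau(x)$ for at least $(1-a+\varepsilon)|\tau|$ arguments $x<|\tau|$. Let $z(t)$ and $y(t)$ count the arguments below $t$ at which $\chi$ is zero, and defined and non-zero, respectively. Put $E(t)=z(t)-(1-a)t$.

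**Claim A.** *Suppose that $\chi$ $a$-approximates $f_\sigma$, and that*

(i) *for infinitely many $m$, $E(s)<as/4$ for all $s\in[m,\lambda Km]$;*

(ii) *for infinitely many $t$, $E(t)\ge at/4$.*

*Then some proper extension $\tau\in T$ of $\sigma$, with all new entries in $\{0,1\}$, refutes $\chi$.*

*Proof of Claim A.* Take a large $m$ as in (i), and the least $t>\lambda Km$ with $E(t)\ge at/4$. For $m\le s<t$ we have $E(s)<as/4$. For $s<m$ we have $E(s)\le am\le at/4$. Thus
$$E(s)\le E(t)\quad\text{for all }s\le t.\tag{5}$$

Let $n$ be the largest power of $K$ with $\lambda n\le t$. Then $m<t/(\lambda K)<n<t$. Since $n$ is large and $f_\sigma$ is non-zero on $[n,\lambda n)$,
$$z(n)+y(\lambda n)\ge\mathrm{agr}(\chi,f_\sigma,[0,\lambda n))\ge(1-5a/8)n.$$
As $z(n)<(1-3a/4)n$, we obtain $y(t)\ge an/8\ge2\varepsilon t$.

Extend $\sigma$ to a sequence $\tau\in T$ of length $t$, from left to right. Put $\tau(x)=1$ if $\chi(x)=0$ and this choice keeps the sequence in $T$. Put $\tau(x)=0$ otherwise.

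At least $(1-a)t-|\sigma|-1$ of the new entries are $1$. This follows from $E(t)\ge0$ if there is no new $x$ with $\chi(x)=\tau(x)=0$. Otherwise let $x$ be the last such argument. Since a $1$ was forbidden there, $\tau$ has more than $(1-a)(x+1)-1$ non-zero entries in $[0,x]$. By (5), it has $z(t)-z(x+1)\ge(1-a)(t-x-1)$ further ones, and the bound follows.

Every new $1$ conflicts with $\chi$. So does every new entry at which $\chi$ is defined and non-zero. This gives at least $(1-a+2\varepsilon)t-2|\sigma|-1$ conflicts, which suffices for large $t$. □

Now suppose that $\Theta$ and $D$ reduce $ZERO_a$ to a class in $AP^b$. Take $\sigma_0$ and $\psi$ from Lemma 5.1, and put $g_*=\Theta(1^\infty)$. Use blocks with $d$ a common denominator of $a$ and $b$. We define $\varphi_e$ by the Recursion Theorem. Let $\chi_j$ be the finite function computed by program $D(e,j)$ within $j$ steps on arguments below $j$.

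*Rounds.* The stages $j=0,1,\dots$ are grouped into rounds. Round $k$ has a sequence $\sigma_k\in T$ and uses the total function $g=\Theta(f_{\sigma_k})$. At stage $j$ we start a process, described below, that assigns values of $\varphi_e$ on $B_j$. All processes of the current round run in parallel.

Round $k$ ends at stage $j$ if $\chi_j$ is refuted by a proper extension $\tau\in T$ of $\sigma_k$ that has length at most $j$ and new entries in $\{0,1\}$. We then let $\sigma_{k+1}$ be the first such $\tau$ and stop the processes of the round. At each unassigned point $x$ of their blocks we put
$$\varphi_e(x)=\Theta\Bigl(\bigcup_l\sigma_l\Bigr)(x).\tag{6}$$
This computation may diverge if there are only finitely many rounds.

*Modes.* The process for a block of length $\ell$ has one of five modes. Call $x$ *confirmed* once $\psi(x)$ has been seen to converge to $g(x)$.

1. Assign the values of $g_*$ to $a\ell$ points and those of $g$ to another $a\ell$ points.
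2. Assign the values of $g$ to $(1-a)\ell$ points.
3. Assign the value of $g$ to a further point whenever this is possible under two constraints: at most $w\ell$ assigned points are unconfirmed, and at most $(1-a)\ell$ points are assigned.
4. Act as in mode 3, without the second constraint.
5. Assign $\psi(x)$ to $x$ whenever $\psi(x)$ converges.

Successive blocks pass through the modes cyclically, starting with mode 1 and regardless of the ends of rounds. A run of one mode that starts at stage $i$ ends as follows.

- Modes 2, 3 and 4 end with stage $i^2$.
- Mode 1 ends with the first stage $j\ge i$ for which there is an $m>i$ such that, for every $s\in[m,\lambda Km]$, $\chi_j$ has more than $3as/4$ ones below $s$.
- Mode 5 ends with the first stage $j\ge i$ for which there is a $t>i$ such that $\chi_j$ has at least $(1-3a/4)t$ zeros below $t$.

These tests are decidable because $\chi_j$ is finite. If $B_j$ has mode $\mu\in\{3,4,5\}$, then
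$$\text{every $B_k$ with $\sqrt j\le k\le j$ has mode $\mu-1$ or $\mu$.}\tag{7}$$

**Claim B.** *Every round ends.*

*Proof of Claim B.* Suppose that the round with $\sigma$ and $g=\Theta(f_\sigma)$ lasts forever. Put $G_j=\mathrm{agr}(\psi,g,B_j)$ and $r_j=w|B_j|+(1-b)G_j$. By the choice of $\psi$ and by (4), both sequences are $a$-references.

In modes 3 and 4, either the number of assigned points reaches its maximum, or in the end all confirmed points and exactly $w\ell$ others are assigned. Also $r_j\le(1-a)\ell$ and $r_j\le G_j+w\ell$. So on a block $B_j$ of this round we have the following bounds.

| Mode | $\mathrm{agr}(\varphi_e,g,B_j)$ is at least | and hence at least |
|---|---|---|
| 1 | $a\ell$ | $a\ell$ |
| 2 | $(1-a)\ell$ | $a\ell$ and $r_j$ |
| 3 | $\min\{(1-a)\ell,\ G_j+w\ell\}$ | $r_j$ |
| 4 | $\min\{\ell,\ G_j+w\ell\}$ | $r_j$ and $G_j$ |
| 5 | $G_j$ | $G_j$ |

By (7) and Lemma 2.2, $\varphi_e$ $a$-approximates $g$. Hence $D(e)$ exists, and $\chi=\varphi_{D(e)}$ $a$-approximates $f_\sigma$. From some stage on, the $\chi_j$ increase to $\chi$.

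No run of mode 1 lasts forever. Otherwise $\varphi_e$ would $a$-approximate $g_*$, so $\chi$ would $a$-approximate $1^\infty$, and the run would end.

No run of mode 5 lasts forever. Otherwise $\varphi_e$ would coincide with $\psi$ almost everywhere, so $\chi$ would $a$-approximate every extension of $\sigma_0$ in $ZERO_a$. Lemma 5.2 would give $\rho(\chi,0^\infty)\ge1-a/2$, and the run would end.

Thus there are infinitely many cycles. The ends of the runs of modes 1 and 5 give conditions (i) and (ii) of Claim A. The resulting $\tau$ refutes $\chi_j$ for all large $j$, so the round ends after all. □

By Claim B, $f=\bigcup_k\sigma_k$ is a recursive branch of $T$ extending $\sigma_0$. By (6), $\varphi_e$ agrees with $\Theta(f)$ at every point that the processes left unassigned.

In modes 1, 2 and 3 there are at least $a\ell$ such points. For mode 1 this is where we use $a\le1/3$. In modes 3, 4 and 5, at most $w\ell$ assigned points $x$ fail to carry the value $\psi(x)$. So in these three modes
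$$\mathrm{agr}(\varphi_e,\Theta(f),B_j)\ge\mathrm{agr}(\psi,\Theta(f),B_j)-w|B_j|.$$
The right side is an $a$-reference, because $b-w=a$.

By (7) and Lemma 2.2, $\varphi_e$ $a$-approximates $\Theta(f)$. Hence $D(e)$ exists and $\varphi_{D(e)}$ $a$-approximates $f$. But almost all $\sigma_k$ refute $\varphi_{D(e)}$, so $\rho(\varphi_{D(e)},f)\le a-\varepsilon$. This contradiction proves the theorem. □

For $0<a<1/2$ we have $\sqrt{1-2a}<1-a$, and therefore $1-\sqrt{1-2a}<a/(1-a)$. So the equivalence in Corollary 5.1(1) fails for every rational $a\le1/3$.

## 6. Conclusions

For rational accuracies, the description of completeness by r.e. subclasses extends to approximate identification exactly when $a>1/2$. The concluding discussion of [10] allows that, under other approaches, the hardest classes might have to be algorithmically complex. For $a\le1/2$ this happens with the reducibility unchanged: no complete class can be learned even with errors of density zero. Between $1/3$ and $1/2$ the loss is gradual, and $a/(1-a)$ is the exact limit on the accuracy of a complete class.

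Two questions remain. We have not determined $\beta(a)$ for $a\le1/3$, and we do not know whether it exceeds $a$ there. We also have no characterization of the complete classes for $a\le1/2$. By Corollary 5.1, it would have to take a different form from those in [10].

## References

[1] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Inform. Control 28 (1975) 125–155.

[2] J. Case, T. Kötzing, Measuring learning complexity with criteria epitomizers, in: STACS 2011, LIPIcs, vol. 9, 2011, pp. 320–331.

[3] V. Cipriani, M. Ritter, L. San Mauro, The tolerant learning hierarchy for c.e. sets, arXiv:2607.06694, 2026.

[4] P. Elias, List decoding for noisy channels, Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

[5] R. Freivalds, E. Kinber, C.H. Smith, On the intrinsic complexity of learning, Inform. Comput. 123 (1995) 64–71.

[6] M. Fulk, S. Jain, Approximate inference and scientific method, Inform. Comput. 114 (1994) 179–191.

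[7] E.M. Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[8] D. Hirschfeldt, C. Jockusch, T. McNicholl, P. Schupp, Asymptotic density and the coarse computability bound, Computability 5 (2016) 13–27.

[9] S. Jain, The intrinsic complexity of learning: a survey, Fund. Inform. 57 (2003) 17–37.

[10] S. Jain, E. Kinber, C. Papazian, C. Smith, R. Wiehagen, On the intrinsic complexity of learning recursive functions, Inform. Comput. 184 (2003) 45–70.

[11] S. Jain, E. Kinber, R. Wiehagen, Language learning from texts: degrees of intrinsic complexity and their characterizations, J. Comput. System Sci. 63 (2001) 305–354.

[12] C. Jockusch, P. Schupp, Generic computability, Turing degrees, and asymptotic density, J. London Math. Soc. 85 (2012) 472–490.

[13] B. Monin, An answer to the Gamma question, in: Proceedings of LICS 2018.

[14] J.S. Royer, Inductive inference of approximations, Inform. Control 70 (1986) 156–178.

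[15] C.H. Smith, M. Velauthapillai, On the inference of approximate programs, Theoret. Comput. Sci. 77 (1990) 249–266.

[16] S. Zilles, Intrinsic complexity of uniform learning, in: Proceedings of ALT 2003.
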